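# The Size of Factored Policies: Beating the Table in Deterministic and Nearly Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a Markov Decision Process (MDP) with $n$ Boolean state variables can be stored as a table over the $2^n$ states. We prove, without complexity assumptions, that a deterministic MDP whose successors and rewards are computed by polynomial-size circuits always has an exactly optimal policy much smaller than this table. Its circuit size is $2^{n-\Omega(n/\log n)}$ for a polynomial horizon, $2^{(1-\Omega(1))n}$ for a linear horizon and a constant number of actions, and $2^{n-\Omega(\sqrt n)}$ for cheapest plans of unbounded length. Similar bounds hold when runs contain few chance steps with short random seeds, and for near-optimal policies when actions rarely fail. No black-box construction gives such savings for exactly optimal policies of all stochastic MDPs. The method also yields exact distance oracles for sparse directed graphs that take subquadratic space and sublinear query time.

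## Introduction

Markov Decision Processes model planning problems in which an agent observes the state of the world before each action. A solution is a policy, that is, a rule for choosing the action. In a factored MDP the states are the assignments to $n$ variables, and the effects of actions are described compactly, for example by circuits. A policy written as a table has $2^n$ entries for each time point, so one would like to describe policies compactly as well.

Liberatore (2002; 2004) proved that optimal policies do not always have polynomial-size circuits, unless the polynomial hierarchy collapses. Allender et al. (2002) obtained a conditional bound of the same kind for approximately optimal policies. These results show that policies can be large, but they leave open whether anything substantially smaller than the table always exists. The question already arises for deterministic domains, where policies are known as universal plans (Schoppers 1987; Ginsberg 1989).

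Neither of the two standard ways of acting answers it. Storing the policy takes about $2^n$ space. Planning from scratch with $A$ actions and horizon $H$ takes about $\min(A^H,2^n)$ time. Storing values only at every $\ell$-th time point, and searching in between, saves a factor $\ell$ at a cost of $A^\ell$. We know of no earlier general bound below $2^n/\mathrm{poly}(n)$ once $A^H\ge 2^n$.

We prove such bounds. Assume that circuits of size polynomial in $n$ compute the next state and the reward, and that there are polynomially many actions. Then policies of the following sizes exist.

| MDP | Horizon | Policy | Circuit size |
|---|---|---|---|
| deterministic, $O(1)$ actions | $O(n)$ | optimal | $2^{(1-\Omega(1))n}$ |
| deterministic | polynomial | optimal | $2^{n-\Omega(n/\log n)}$ |
| deterministic, with goals and positive costs | unbounded | optimal | $2^{n-\Omega(\sqrt n)}$ |
| at most $d$ chance steps per run, each using at most $n/(2d)$ random bits | polynomial | optimal | $2^{n-\Omega(n/(d+\log n))}$ |
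| each action fails with probability $O((\log n)/H)$ | polynomial | inverse-polynomial loss | $2^{n-\Omega(n/\log^2 n)}$ |

Rewards are arbitrary integers written in binary, and the policies work from every state. In the last row, the loss is relative to the largest reward. As in the theory of compilation (Cadoli et al. 2002), we do not bound the time needed to build the policy.

All these sizes are exponential, so they agree with the known lower bounds. They do not cover arbitrary stochastic MDPs. Indeed, we show that one chance step with about $n$ random bits defeats every exact construction that treats the circuits of the MDP as black boxes.

The proof stores the optimal values of a few states. The value of a stored state limits the value of every state reachable from it, and these limits rule out almost all the wrong plans from almost all other states. The limits can only be evaluated by searching backwards for stored states, which is again a planning problem. We resolve this by building the forward and backward searches together, doubling their range at each stage.

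The construction also applies to explicit graphs. For every $\varepsilon>0$, exact distances in a directed graph with $M$ edges can be reported in time $O(M^\varepsilon)$ from $M^2/2^{\Omega(\sqrt{\log M})}$ bits. For paths of at most $k$ edges, the space is $M^{2-\Omega(1/\log k)}$. The trade-off of Goldstein et al. (2017) gives $M^{2-\Theta(1/k)}$.

## Preliminaries

Logarithms are in base two. A factored MDP $\mathcal M$ has states $s\in\{0,1\}^n$, a list of $A\ge2$ actions, and three circuits.

**Transitions:** executing $a$ in $s$ leads to $\mathrm{next}(s,a,\omega)$, where $\omega$ is a fresh uniform string of $\rho$ bits.

**Chance:** a circuit marks some pairs $(s,a)$ as *chance steps*. On the other pairs, $\mathrm{next}$ ignores $\omega$. The MDP is deterministic if no pair is marked.

**Rewards:** executing $a$ in $s$ gives the integer reward $r(s,a)$.

The size $|\mathcal M|$ is $n+A+\rho$ plus the sizes of these circuits. Liberatore (2002) uses a circuit that evaluates the probability of a given transition. We need to generate successors, as one can with STRIPS operators or dynamic Bayes networks.

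Given a horizon $H$, let $V(s,t)$ be the largest expected total reward obtainable in steps $t,\dots,H-1$ from state $s$. A *factored policy* is a circuit that maps $(s,t)$ to an action. It is optimal at $(s,t)$ if its action maximizes
$$r(s,a)+\mathbb E_\omega V(\mathrm{next}(s,a,\omega),t+1).$$
A policy that is optimal at every pair it reaches is also optimal among history-dependent policies.

A pair $(s,t)$ has *chance depth at most $d$* if no run from it, under any choice of actions, takes more than $d$ chance steps before the horizon. All pairs reachable from such a pair have the same property.

## Circuits and Tables

Our procedures consult large tables many times. A circuit cannot afford a copy of the table for every consultation, but simultaneous consultations can share one copy. The following definition keeps track of this.

**Definition 1 (cost)** *A function has cost $(\alpha,\beta)$ if, for every $k\ge1$, some circuit of size at most $k\alpha+\beta$ evaluates it on $k$ inputs.*

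Suppose that a procedure works in rounds. In round $i$ it makes $k_i$ simultaneous calls to one function of cost $(\alpha_i,\beta_i)$, and overall it uses $\gamma$ further gates. Running several copies side by side shows that it has cost
$$\Big(\gamma+\sum_i k_i\alpha_i,\ \sum_i\beta_i\Big).$$
Lists are always padded to their maximum length, so the pattern of calls does not depend on the input.

We write $\lambda$ for a quantity bounded by a fixed polynomial in the sizes of the given circuits and the bit lengths of the individual keys and numbers involved. The polynomial may differ between statements.

A table with $S$ entries has cost $(\lambda,\lambda S)$. To see this, divide the $k$ queries into $\lceil k/S\rceil$ groups of at most $S$. Sort each group together with the entries, by key and with entries first, using a sorting network (Batcher 1968). Pass each stored value along to the following queries with the same key, and sort the queries back. Each group takes $\lambda S$ gates.

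We also need to find the predecessors of a state. For this we use the inversion method of Hellman (1980), made rigorous by Fiat and Naor (1999), with the position-dependent maps of Oechslin (2003). Circuit versions are due to Hirahara, Ilango, and Williams (2024) and to Mazor and Pass (2024). We include a proof because we need all preimages and a count of the rounds.

**Theorem 1** *Let $M,D,\tau$ be powers of two. Let $\varphi$ be a function of cost $(\alpha,\beta)$ from $\{0,1\}^{\log M}$ to strings of a fixed length, taking each value at most $D$ times. Then the function that lists $\varphi^{-1}(y)$ has cost*
$$\big(\lambda(D\tau)^{O(1)}(\alpha+1),\ \ 2\tau\beta+\lambda M/\tau\big).$$

*Proof.* If $M<2\tau D$, evaluate $\varphi$ everywhere in one round. Otherwise let $\mu=M/(2\tau D)$.

A *family* consists of $\mu$ independent uniform starting points and independent uniform affine maps $\psi_1,\dots,\psi_{\tau-1}$ over $\mathrm{GF}(2)$, from the output strings of $\varphi$ to its domain. Each starting point $x_1$ generates a chain $x_1,\dots,x_\tau$ by $x_{i+1}=\psi_i(\varphi(x_i))$. Two chains *meet* if their $\varphi$-values agree at the same position. A chain is *kept* if it meets no other chain of its family.

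A random affine map sends two distinct points to independent uniform points. Each chain is therefore a sequence of independent uniform points. Up to their first meeting, a second chain can be coupled with another such sequence, independent of the first. Conditional on a given chain, the probability that some other chain meets it is thus at most $\mu\tau D/M=1/2$.

Fix a point $x$. For each chain and position, consider the event that the chain is kept and has $x$ in that position. Each of these $\mu\tau$ events has probability at least $1/(2M)$. Two events with the same position are disjoint. Two events with different positions have joint probability at most $1/M^2$, because the later point is uniform given all earlier positions. Put $\theta=\mu\tau/M=1/(2D)$. By inclusion and exclusion, $x$ lies on a kept chain with probability at least
$$\theta/2-\theta^2/2\ge 1/(8D).$$

Take $J=8D(\log M+1)$ independent families. By a union bound, some choice of them puts every point on a kept chain. Fix that choice. For each kept chain, store $x_1$ under the key formed by its family and $\varphi(x_\tau)$. These keys are distinct, and there are at most $J\mu\le\lambda M/\tau$ of them.

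Given $y$, do the following in parallel for every family and position. Assume that $y$ is the $\varphi$-value at that position, compute the rest of the chain, and look up the resulting key. If the key is present, regenerate the stored chain and report its points with $\varphi$-value $y$. Finally, remove duplicates.

Every preimage is found, and nothing else is reported. The procedure uses one round of lookups and at most $2\tau$ rounds of at most $J\tau$ calls to $\varphi$. □

## Best Walks Can Be Compressed

We first consider a problem on graphs. Let $N$ and $K$ be powers of two with $2\le K\le N$. The vertices are $0,\dots,N-1$, and each has $K$ outgoing edges, repetitions being allowed. An edge $e$ is named by its tail and its number. A circuit computes $\mathrm{head}(e)$. Each edge has an integer weight $\mathrm{wt}(e)$, and each vertex has an integer final payoff $g(v)$.

For $L=2^m$, define
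$$f_L=g,\qquad f_i(v)=\max_{e\text{ leaving }v}\big(\mathrm{wt}(e)+f_{i+1}(\mathrm{head}(e))\big).$$
We want to compute $f_0$ using tables with about $N/K$ entries. To this end, we replace each interval of time by a sparse graph that can be explored in both directions.

**Definition 2 (summary)** *A summary of degree $q$ of the interval $[i,j]$ consists of a function $z$ from vertices to $\mathbb Z\cup\{-\infty\}$ and a set $E$ of arcs $(v,w,c)$, with tail $v$, head $w$ and integer weight $c$, such that:*

1. *no two arcs have the same tail and the same head;*
2. *each vertex is the tail of at most $q$ arcs and the head of at most $q$ arcs;*
3. *for every vertex $v$,*
$$f_i(v)=\max\Big(z(v),\ \max_{(v,w,c)\in E}\big(c+f_j(w)\big)\Big).$$

*The function $\mathrm{Out}(v)$ returns $z(v)$ and the arcs with tail $v$. The function $\mathrm{In}(w)$ returns the arcs with head $w$. The summary has cost $(\alpha,\beta)$ if both functions do.*

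Neither $E$ nor $z$ is stored: both are recomputed on demand. Every finite value of $c$ or $z$ below is a sum of at most $L$ edge weights and at most one payoff. Its bit length therefore exceeds theirs by at most $m+1$, and we include this in $\lambda$.

Let $\mathrm{wt}$ have cost $(\alpha_w,\beta_w)$. We build summaries by three operations.

**Single steps.** Call a vertex *heavy* if it is the head of more than $K^4$ of the $NK$ edges. There are at most $N/K^3$ heavy vertices. To summarize $[i,i+1]$, store them in a table with their values $f_{i+1}$.

Let $z(v)$ be the maximum of $\mathrm{wt}(e)+f_{i+1}(\mathrm{head}(e))$ over the edges from $v$ to heavy vertices. The other edges become arcs, and among parallel arcs we retain one of largest weight. This is a summary of degree $K^4$. Its function Out follows directly from the definition.

To compute In, let $\varphi(e)=(0,\mathrm{head}(e))$ if the head is not heavy, and $\varphi(e)=(1,e)$ otherwise. This function takes each value at most $K^4$ times and has cost $(\lambda,\lambda N/K^3)$. Apply Theorem 1 with $M=NK$, $D=K^4$ and $\tau=K^2$ to list $\varphi^{-1}(0,w)$. Then compute the weights of these edges in one round, and merge parallel ones. The summary has cost
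$$\big(K^{O(1)}(\lambda+\alpha_w),\ \ \beta_w+\lambda N/K\big).\tag{1}$$

**Joining.** Let $(z_1,E_1)$ and $(z_2,E_2)$ be summaries of degree $q$ of two consecutive intervals. Put
$$z(v)=\max\Big(z_1(v),\ \max_{(v,x,c)\in E_1}\big(c+z_2(x)\big)\Big).$$
For all $(v,x,c)\in E_1$ and $(x,w,c')\in E_2$, form the arc $(v,w,c+c')$. Among parallel arcs, again retain one of largest weight.

Substituting condition 3 for the second interval into condition 3 for the first shows that this is a summary of their union, of degree $q^2$. Its Out calls Out on the first summary and then on the second. Its In calls In on the second and then on the first. Each makes at most $1+q$ calls, in two rounds.

**Thinning.** Joining squares the degree. The third operation brings it back down, and is the central step of the proof. Let $(z,E)$ be a summary of $[i,j]$ of any degree $D$.

To break ties, put $\tilde f(w)=f_j(w)+w/N$. For each vertex $v$ with an outgoing arc, let
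$$h(v)=\max_{(v,w,c)\in E}\big(c+\tilde f(w)\big).$$
The terms have distinct fractional parts, so exactly one arc attains the maximum. We call it the *best arc* of $v$. It also maximizes the integer $c+f_j(w)$.

An arc $e=(v,w,c)$ gives an upper bound on the value of its head:
$$\sigma(e):=h(v)-c\ \ge\ \tilde f(w).$$
We will store $h$ on a set $\Lambda$ of vertices, called *landmarks*. Let $u(w)$ be the largest number in $\mathbb Z+w/N$ that is at most $\sigma(e)$ for all arcs $e$ from a landmark to $w$. If there is no such arc, let $u(w)=+\infty$. In both cases, $u(w)\ge\tilde f(w)$.

The *score* of $e=(v,w,c)$ is $c+u(w)$. The arc is *misleading* if its score exceeds $h(v)$, that is, if $\sigma(e)<u(w)$. Scores can be computed from the table of landmarks. The next proof shows that few arcs are misleading, however large $D$ is.

**Theorem 2** *Every summary of degree $D$ yields a summary of degree $K^3$ of the same interval. Each function of the new summary makes at most $3D^2$ calls to the old one, in at most three rounds. It also uses $\lambda D^{O(1)}$ gates and one round of $D^{O(1)}$ lookups in each of three tables with $O(N/K)$ entries.*

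*Proof.* Make each vertex a landmark independently with probability $1/K$. Fix a vertex $w$, and list the arcs with head $w$ in nondecreasing order of $\sigma$. This order does not depend on $\Lambda$, and the tails are distinct.

If one of the first $k$ arcs starts at a landmark, then $u(w)$ is at most the $\sigma$-value of the $k$-th arc, which is therefore not misleading. The expected number of misleading arcs with head $w$ is thus at most
$$\sum_{k\ge1}(1-1/K)^k<K.$$
By Markov's inequality, we can fix $\Lambda$ so that $|\Lambda|\le3N/K$ and at most $3KN$ arcs are misleading.

Let $X_1$ be the set of vertices with at least $K^2$ misleading outgoing arcs. Then $|X_1|\le 3N/K$. For each $v\notin X_1$, *select* its $K^2$ outgoing arcs of highest score, or all of them if there are fewer. Break ties by the number of the head.

We claim that the best arc of $v\notin X_1$ is selected. Its score is at least $h(v)$, because $u\ge\tilde f$. No other arc of $v$ has score equal to $h(v)$, since its score is infinite or has a different fractional part. Every arc ranked before the best one therefore has score greater than $h(v)$, and is misleading. There are fewer than $K^2$ such arcs, which proves the claim.

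At most $K^2N$ arcs are selected. Let $X_2$ be the set of vertices that are the head of more than $K^3$ of them. Then $|X_2|\le N/K$. The three tables store $h$ on $\Lambda$, $f_i$ on $X_1$, and $f_j$ on $X_2$.

The new arcs are the selected arcs whose head is not in $X_2$. For $v\in X_1$, put $z'(v)=f_i(v)$. For other $v$, let $z'(v)$ be the maximum of $z(v)$ and of $c+f_j(w)$ over the selected arcs $(v,w,c)$ with $w\in X_2$.

The new degree is at most $K^3$. Condition 3 is immediate on $X_1$. Elsewhere, the new maximum ranges over a subset of the old terms that includes $z(v)$ and the term of the best arc, so it is unchanged.

To compute the new Out at $v$, call the old Out at $v$, and then the old In at all heads found. The table of landmarks now gives the scores. The other two tables determine the new arcs and $z'(v)$.

To compute the new In at $w$, call the old In at $w$, compute the new Out at all tails found, and retain the arcs with head $w$. This takes at most $1+D(1+D)\le3D^2$ calls in three rounds. All lookups can be made after these calls. □

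We can now double the length of the intervals while keeping the degree fixed.

**Theorem 3** *There is an absolute constant $C$ such that, if $\mathrm{wt}$ has cost $(\alpha_w,\beta_w)$ and $g$ has cost $(\alpha_g,\beta_g)$, then $f_0$ has cost*
$$\Big(K^{C(m+1)}(\lambda+\alpha_w)+K^4\alpha_g,\ \ \ 6^m(\beta_w+\lambda N/K)+\beta_g\Big).$$
*On a random access machine, $f_0(v)$ can be computed from $\lambda2^m(N/K+K^C)$ stored bits in $\lambda K^{C(m+1)}$ steps, counting each call to $\mathrm{head}$, $\mathrm{wt}$ or $g$ as one step.*

*Proof.* For $l=0,\dots,m$, divide $[0,L]$ into intervals of length $2^l$. We give each a summary of degree $K^4$ and cost $(\alpha_l,\beta_l)$.

For $l=0$, use (1). To pass from $l$ to $l+1$, join two summaries and apply Theorem 2 with $D=K^8$. A call to the result makes at most $3K^{16}(1+K^4)\le6K^{20}$ calls to summaries of level $l$, in at most six rounds. Hence
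$$\alpha_{l+1}\le6K^{20}\alpha_l+\lambda K^{O(1)},\qquad \beta_{l+1}\le6\beta_l+\lambda N/K,$$
with the same $\lambda$ at every level.

To compute $f_0(v)$, call Out on the summary of $[0,L]$, evaluate $g$ at its at most $K^4$ heads in one round, and apply condition 3. Solving the recurrences gives the stated cost.

A random access machine runs the same procedure, using binary search in the tables. Its time obeys the same recurrence as $\alpha_l$. There are fewer than $2^{m+1}$ intervals. Each needs $\lambda N/K$ bits of tables and at most $\lambda K^{O(1)}$ bits for the affine maps of Theorem 1. □

## Optimal Policies Can Be Compressed

A deterministic MDP is a graph of the kind just considered. A chance step can be treated as the end of a walk, with a payoff given by the value of what follows. Theorem 3 evaluates few payoffs, so this can be repeated several times.

**Theorem 4** *There is an absolute constant $c$ with the following property. Let $\mathcal M$ be a factored MDP with horizon $H$, let $0\le d\le H$, and let $K$ be a power of two with $A\le K\le2^n$. Let $\ell=\lfloor\log K/\log A\rfloor$, and let $m\ge0$ be the least integer with $\ell2^m\ge H$. Then there is a factored policy of size at most*
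$$(|\mathcal M|H)^c\Big(\frac{2^n}{K}+2^{\rho d}K^{c(d+m+1)}\Big)$$
*that is optimal at every pair of chance depth at most $d$. The same bound holds for computing $V$ at these pairs.*

*Proof.* For $j=0,\dots,d$ we define a graph and an integer function $W_j$.

**Vertices:** the triples $(s,t,a)$, where $0\le t\le H$ and $a$ is an action or the symbol $\bot$. We pad their number to a power of two $N=O(2^nHA)$.

**Edges:** for $t<H$, the vertex $(s,t,\bot)$ has an edge of weight $2^{\rho j}r(s,a)$ for each action $a$. It leads to $(s,t,a)$ if $(s,a)$ is a chance step. Otherwise it leads to $(s',t+1,\bot)$, where $s'$ is the successor. All other vertices have only loops of weight zero.

**Payoffs:** for $j\ge1$, $t<H$ and $a\ne\bot$, let
$$g_j(s,t,a)=\sum_{\omega}W_{j-1}(\mathrm{next}(s,a,\omega),t+1).$$
All other payoffs are zero.

Let $W_j(s,t)$ be the best total of weights and payoff over walks of length $\ell2^m$ from $(s,t,\bot)$. Such a walk follows deterministic actions until it reaches the horizon or chooses a chance step.

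If $(s,t)$ has chance depth at most $j$, then $W_j(s,t)=2^{\rho j}V(s,t)$. For $j=0$ this holds because no chance step is reachable. For $j\ge1$, the outcomes of the first chance step have chance depth at most $j-1$. By induction, its payoff is $2^{\rho j}$ times their expected value, as required.

Now treat each sequence of $\ell$ edges as a single edge. There are at most $A^\ell\le K$ such sequences from each vertex, and their heads and weights have circuits of polynomial size. All numbers have length polynomial in $|\mathcal M|H$. By Theorem 3, $W_j$ has a cost $(\alpha^{(j)},\beta^{(j)})$ with
$$\alpha^{(j)}\le\lambda K^{C(m+1)}+K^42^\rho(\alpha^{(j-1)}+\lambda),\qquad
\beta^{(j)}\le\lambda6^mN/K+\beta^{(j-1)}.$$
For $j=0$, the second term of each bound is absent. Since $6^m\le(2H)^3$ and $d\le H$, the sum $\alpha^{(d)}+\beta^{(d)}$ is within the stated bound.

The policy chooses an action that maximizes $2^{\rho d}r(s,a)$ plus the scaled value of what follows. This value is $g_d(s,t,a)$ for a chance step, and $W_d(s',t+1)$ otherwise. Evaluating it for all actions multiplies the size by $O(A)$. □

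It remains to choose $K$.

**Corollary 1** *Suppose that no run of $H$ steps contains more than $d$ chance steps, and that $\rho d\le n/2$. Put*
$$\Delta=d+\log\Big(2+\frac{H\log A}{n}\Big).$$
*Then $\mathcal M$ has an optimal factored policy of size $(|\mathcal M|H)^{O(1)}\,2^{n-\Omega(n/\Delta)}$, with absolute implied constants.*

*Proof.* We may assume $d\le H$. Let $k=\lfloor\gamma n/\Delta\rfloor$ for a small constant $\gamma\le1/4$. If $k<\log A$, then $2^n\le2A\cdot2^{n-\gamma n/\Delta}$, and the table already meets the bound.

Otherwise apply Theorem 4 with $K=2^k$. We have $\ell\ge\gamma n/(4\Delta\log A)$, so $m\le2\Delta+3+\log(1/\gamma)$. Since $\Delta\ge1$,
$$ck(d+m+1)\le c\gamma\big(7+\log(1/\gamma)\big)n.$$
This is at most $n/4$ if $\gamma$ is small enough. The second term in Theorem 4 is then at most $2^{3n/4}\le2^{n-k}$. □

This proves the first, second and fourth rows of the table in the Introduction. We next remove the horizon. Consider a deterministic MDP with positive integer action costs and a circuit that recognizes goal states. A state is *solvable* if some plan leads from it to a goal. Cheapest plans may be exponentially long.

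**Theorem 5** *Every such MDP has a stationary factored policy of size $|\mathcal M|^{O(1)}2^{n-\Omega(\sqrt n)}$ that follows a cheapest plan from every solvable state.*

*Proof.* Let $m=\lfloor\gamma\sqrt n\rfloor$, $L=2^m$ and $K=2^{4m}$, for a small constant $\gamma$. If $K\le A$, the table meets the bound, so assume $K>A$.

For a solvable state $s$, let $\mathrm{dist}(s)$ be the cost of a cheapest plan. Let the *depth* of $s$ be the least number of steps in such a plan. Depth decreases by one at each step of a plan that attains it. Choose a residue modulo $L$ such that the set $Z$ of solvable states with depth in that class has at most $2^n/L$ elements. From every solvable state, some cheapest plan reaches $Z$ or a goal in fewer than $L$ steps.

Take the states as vertices and the actions as edges, with weight equal to minus the cost. Add a loop of weight zero at every vertex. Let $W$ exceed $2^n$ times the largest action cost. Put $g=-\mathrm{dist}$ on $Z$ and on the goals, and $g=-W$ elsewhere. Then $f_0=-\mathrm{dist}$ on solvable states, and $f_0\le-W$ on the others.

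The function $g$ has cost $(\lambda,\lambda2^n/L)$. By Theorem 3, $f_0$ has a circuit of size
$$\lambda\big(2^{O(m^2)}+6^m2^{n-4m}+2^{n-m}\big),$$
which is $O(\lambda2^{n-m})$ for small $\gamma$.

The policy minimizes the cost of the action minus the value of $f_0$ at its successor. It thus always takes the first step of a cheapest plan. Costs are positive, so it reaches a goal. □

Corollary 1 does not apply when every action can fail. Suppose that each action leads to a nominal successor $\nu(s,a)$ with probability $1-p$, and to $\mathrm{next}(s,a,\omega)$ with probability $p<1$. The circuit $\nu$ and the binary fraction $p$ are part of $\mathcal M$. The effects of a failure are unrestricted.

**Theorem 6** *Consider a family of such MDPs in which $|\mathcal M|$ and $H$ are polynomial in $n$, and $pH\le\sqrt n/\log^2n$. Let $\varepsilon\le1$ be inverse polynomial in $n$. There are factored policies of size*
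$$2^{\,n-\Omega\left(n/((pH+\log n)\log n)\right)}$$
*that lose at most $\varepsilon\max|r|$ in expected total reward from every state.*

*Proof.* Measure errors in units of $\max|r|$, so that $|V|\le H$. Let $\eta=\varepsilon/(4H^2)$ and $d=\lceil6pH+\log(1/\eta)\rceil$.

By Hoeffding's inequality and a union bound, we can fix polynomially many seeds $\omega_1,\dots,\omega_B$ such that, for all $s,a,t$, the average of $V(\mathrm{next}(s,a,\omega_i),t+1)$ is within $\eta$ of its expectation. Fixing seeds in this way is a standard device (Ng & Jordan 2000). Put $U_{-1}=0$ and $U_j(s,H)=0$, and for $j\ge0$ let
$$U_j(s,t)=\max_a\Big[r(s,a)+\frac pB\sum_{i}U_{j-1}(\mathrm{next}(s,a,\omega_i),t+1)+(1-p)\,U_j(\nu(s,a),t+1)\Big].$$
Backward induction on $t$ gives
$$|U_j(s,t)-V(s,t)|\le H\Pr[\mathrm{Bin}(H-t,p)>j]+(H-t)\eta.$$
The same bound holds between each bracket and the true value of its action. Since $d\ge6pH$, we have $\Pr[\mathrm{Bin}(H,p)>d]\le(\mathrm e/6)^d\le\eta$. A policy that maximizes the bracket for $j=d$ therefore loses at most $4H\eta$ per step, and at most $\varepsilon$ in total.

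The number $(1-p)^tU_j(s,t)$ is the weight of a best walk in the graph of nominal transitions on pairs $(s,t)$. Here an edge weighs $(1-p)^t$ times the first two terms of the bracket, the pairs with $t=H$ have loops of weight zero, and all payoffs are zero. If $p$ has $\kappa$ bits, multiplying by $B^{d+1}2^{\kappa H}$ makes the weights integers of polynomial length. Each weight requires one round of $B$ calls to $U_{j-1}$.

Apply Theorem 3 successively for $j=0,\dots,d$, with $m=\lceil\log H\rceil$. Put $\Gamma=(pH+\log n)\log n$, so that $(d+1)(m+1)=O(\Gamma)$. The resulting policy has size
$$2^{O(\Gamma)}\big(2^n/K+K^{O(\Gamma)}\big).$$
Choose $\log K=\lfloor\gamma n/\Gamma\rfloor$ for a small constant $\gamma$, so that the second term is at most $2^{n/2}$. Since $\Gamma=o(\sqrt n)$, we have $\Gamma=o(\log K)$, and $K\ge A$ for large $n$. The bound follows. □

The goal can also be supplied with the query. For explicit graphs, this is the problem of building a distance oracle.

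**Corollary 2** *For every $\varepsilon>0$ there is $\delta>0$ such that every directed graph with $M$ edges and no isolated vertices has the following data structures, each with query time $O(M^\varepsilon)$.*

1. *For nonnegative integer lengths of $O(\log M)$ bits, a structure of $O(M^2/2^{\delta\sqrt{\log M}})$ bits returns the exact distance between any two vertices.*
2. *For each fixed $k\ge2$, a structure of $O(M^{2-\delta/\log k})$ bits decides whether one vertex reaches another by at most $k$ edges.*

*Proof.* We store the graph once and use the random access version of Theorem 3 for each of the $O(M)$ targets. Here $\lambda$ is polylogarithmic in $M$, and $\gamma$ is a small constant depending on $\varepsilon$.

For the first structure, reduce all out-degrees to two by inserting binary trees with edges of length zero. This leaves $O(M)$ vertices. Compute distances as in Theorem 5, with $m=\lfloor\gamma\sqrt{\log M}\rfloor$ and $K=2^{4m}$. That computation only needs nonnegative costs. It takes $O(\lambda M/2^m)$ bits per target and time $\lambda2^{O(m^2)}=O(M^\varepsilon)$.

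For the second, let $\log K=\lfloor\gamma\log M/\log k\rfloor$, and use $K$-ary trees. There are again $O(M)$ vertices. Each original edge becomes a path of at most $b=O((\log k)/\gamma)$ edges. Give its last edge weight $-1$ and the others weight zero. Replace the edges leaving the target by loops of weight zero, and give such loops to vertices without outgoing edges.

Let $g$ be zero at the target and $-k-1$ elsewhere, and let $m$ be least with $2^m\ge kb$. Then $f_0(v)\ge-k$ exactly when the required path exists. Since $m=O(\log k+\log(1/\gamma))$, the time is $\lambda M^{O(\gamma\log(1/\gamma))}$. The space per target is $O(\lambda M/K)$. □

All the constructions above use the circuits of the MDP only as subroutines. They remain valid if both the MDP and the policy may contain gates for an arbitrary oracle. In that setting, some restriction on chance is necessary for exact optimality, and the deterministic exponent cannot go below one half. We measure the size of an oracle circuit by its number of wires.

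**Theorem 7** *Relative to suitable oracles, there are MDPs of polynomial size with two actions and the following properties.*

1. *The horizon is two, runs have at most one chance step, $\rho=n-O(1)$, and every optimal policy has size $\Omega(2^n/n)$.*
2. *The MDP is deterministic, the horizon is $O(n)$, and every optimal policy has size at least $2^{n/2}/\mathrm{poly}(n)$.*

*Proof.* Let $R=2^k$. Consider the $R\times R$ Boolean matrices in which $R/2$ rows contain a single 1 and the other rows are zero. Suppose that each, used as an oracle, admits a circuit of size $S\le R$ deciding whether a given row is nonzero. There are $2^{O(Sk)}$ circuits of this size.

Evaluate the circuit on all rows, making at most $RS$ queries. Record the positions in this sequence at which a new 1 is found, and let their number be $h$. The circuit and these positions determine the whole computation, because any other query has answer 1 exactly when it repeats a recorded one. They therefore determine the nonzero rows and $h$ of the ones. The remaining ones can be placed in at most $R^{R/2-h}$ ways. Hence
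$$\binom R{R/2}R^{R/2}\le2^{O(Sk)}\sum_h\binom{RS}hR^{R/2-h}\le2^{O(Sk)}R^{R/2}\mathrm e^{S}.$$
So some matrix requires $S=\Omega(R/k)$. Fix it.

In both MDPs the state contains a row number, and the first choice is between quitting for reward 1 and continuing.

In the first MDP, continuing samples a uniform column. If the entry is 1, it leads to a state that pays $2R$; otherwise nothing is paid. This needs $k+O(1)$ variables.

In the second, the agent writes a column number one bit at a time and receives twice the entry. This needs $2k+O(\log k)$ variables.

In both cases, continuing is worth 2 if the row is nonzero and 0 otherwise. An optimal policy therefore decides whether the row is nonzero. □

## Conclusions

Optimal policies of deterministic factored MDPs are smaller than their tables by a superpolynomial factor, both for polynomial horizons and for cheapest plans of any length. With a linear horizon and a constant number of actions, the factor is exponential. Thus, although preprocessing is unlikely to make the choice of an action polynomial, it improves on storing everything and on searching from scratch at the same time. A limited amount of chance does not change this conclusion. We have not optimized the constants, and the construction is not meant as a practical planner.

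We now compare these results with earlier ones. The work on policy size known to us consists mostly of lower bounds, either conditional (Liberatore 2002; 2004; Allender et al. 2002) or for restricted circuits (Feng & Zhong 2023). Sparse sampling (Kearns, Mansour, & Ng 2002) avoids dependence on the number of states, but is exponential in the horizon. Hirahara, Ilango, and Williams (2024) and Mazor and Pass (2024) beat exhaustive search for compression problems by inverting one function. Here inversion only supplies single backward steps, since the number of plans can be far larger than the number of states.

Several other ingredients have precedents. Bounds from landmarks are used in shortest path search (Goldberg & Harrelson 2005). Counting the elements that precede the first sampled one is familiar from Cohen (1997) and Thorup and Zwick (2005). Recursive halving of a path goes back to Savitch (1970). Barnes et al. (1998) combine such a recursion with storing every $L$-th level of a search, and decide directed reachability on $N$ vertices in polynomial time and space $N/2^{\Omega(\sqrt{\log N})}$. Theorem 5 borrows this balance between short and long paths, but each query takes time far below the size of the graph. The new ingredient is the thinning of summaries that can be explored in both directions.

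Pătraşcu (2011) drew attention to the lack of good reachability oracles for sparse directed graphs. Goldstein et al. (2017) considered the hypothesis that nearly quadratic space or nearly linear query time is necessary. Corollary 2 refutes it if "nearly" means within polylogarithmic factors, but not if factors $M^{o(1)}$ are allowed. For paths of $k$ edges, they obtained space $S$ and time $T$ with $S\,T^{2/(k-1)}=O(M^2)$. Zhao, Deep, and Koutris (2023) showed that this trade-off can be improved for particular $k$. We know of no earlier bound whose saving in the exponent decays only as $1/\log k$.

Two questions remain open. The first is whether every deterministic MDP with polynomial horizon has an optimal policy of size $2^{(1-\delta)n}$ for a fixed $\delta>0$. The second is whether near-optimal policies can beat the table when no restriction is placed on chance.
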